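# Merging of separable states determines the marginal cost of entanglement conversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties who merge their shares of a tripartite state can save singlets by consuming a noisy entangled state. We determine exactly how two such auxiliary states compare, in finite dimensions and with two-way classical communication. The supremum of the singlet rate saved by using $\mu$ instead of $\nu$ equals the singlet rate needed to convert $\nu$ into $\mu$, where only the single-copy marginals of the conversion have to be correct. If the merging error is evaluated copy by copy, the supremum ranges over all tripartite states. For the standard global error it ranges over ensembles of orthogonal separable states, whose merging costs therefore decide when conversion is possible at vanishing singlet rate. The proof constructs fully separable states, of very large dimension, such that any protocol merging them can be turned into one that approximately produces $\mu$. Combined with a recent bound on the entanglement cost, this shows that every state, bound entangled or not, can save a singlet rate arbitrarily close to its entanglement cost in the merging of a fully separable state.

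## I. Introduction

In quantum state merging, Alice, Bob and Charlie hold many copies of a state $\rho^{ABC}$. Bob's share has to reach Charlie with all its correlations intact. Local operations and classical communication (LOCC) between Bob and Charlie are free, but they pay for every singlet. For pure states the optimal singlet rate is the conditional entropy [1]. The task extends to mixed states [2], for which no comparable formula is available.

Bound entangled states yield no singlets [3], although singlets are needed at a positive rate to prepare them [4]. Streltsov [5] asked whether they are useful for merging. He proved that free states with positive partial transpose (PPT) leave the cost of pure states unchanged. He also gave a mixed state for which they help, assuming that bound entangled states with nonpositive partial transpose exist. There, the PPT state serves to distill entanglement already present in the source. This leaves open how many singlets a given noisy state can replace and, more generally, when one noisy state is a better resource than another.

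Such questions have good answers for single-shot figures of merit. Every entangled state improves some teleportation or discrimination task [6, 7], and suitable games and discrimination tasks characterize single-copy convertibility [8, 9]. These results do not determine asymptotic rates. Indeed, recent work reports entangled states without distillable key [10] and entangled states that are useless for classical communication [11].

In this paper we show that the comparison of two auxiliary states in merging is an entanglement conversion problem. The largest advantage of $\mu$ over $\nu$ is the singlet cost of turning $\nu$ into $\mu$ at the level of marginals. This holds over all sources for the per-copy error, and over ensembles of orthogonal separable states for the global error. In particular, sources without any entanglement already reveal the full advantage.

We first define the two rates which are to be compared.

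## II. Merging with an auxiliary state

All systems are finite-dimensional, and logarithms are to base two. An LOCC protocol may use any finite number of rounds, each with finitely many outcomes.

Suppose that, besides $\rho^{\otimes n}$, Bob and Charlie hold $n$ copies of an auxiliary state $\nu$ and at most $Rn$ singlets. The *merging cost* $M(\rho|\nu)$ is the infimum of the rates $R\geq0$ for which they can merge $\rho^{\otimes n}$ by LOCC with trace-norm error tending to zero. We write $M(\rho)$ if there is no auxiliary state.

The *per-copy cost* $M_1(\rho|\nu)$ is defined in the same way, except that only the error of the individual output copies, averaged over the copies, has to vanish. Thus $M_1\leq M$.

Let $\mathcal O$ be the set of fully separable states of the form
$$\rho^{ABC}=\sum_s p_s\,|s\rangle\langle s|^A\otimes\rho_s^{BC},\tag{1}$$
where the $\rho_s$ are separable and mutually orthogonal. For these states merging is equivalent to identifying $s$. If Charlie knows $s$, he can prepare $\rho_s$, and if he holds $\rho_s$, he can measure $s$. The cost $M$ requires all $n$ labels to be correct with probability tending to one. The cost $M_1$ requires the expected fraction of wrong labels to vanish. Such labels need not be accessible by LOCC alone [12].

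## III. Marginal conversion

For a state $\omega$ of $g$ pairs, let $\bar\omega$ be the average of its $g$ single-pair marginals. Call a rate $R\geq 0$ *achievable* if for every $\epsilon>0$ there are a number $g$ and an LOCC protocol which turns $\nu^{\otimes g}$ and at most $Rg$ singlets into a state $\omega$ of $g$ pairs with
$$\|\bar\omega-\mu\|_1\leq\epsilon.\tag{2}$$
The *marginal conversion cost* $E(\nu\to\mu)$ is the infimum of the achievable rates. Conversions with this error criterion were studied in [13, 14].

The output pairs of such a conversion may be correlated. Nevertheless, they can replace independent copies of $\mu$ in the following sense.

**Proposition 1.** *For all bipartite states $\mu,\nu$ and every tripartite state $\rho$,*
$$M_1(\rho|\nu)\leq M_1(\rho|\mu)+E(\nu\to\mu).\tag{3}$$
*For $\rho\in\mathcal O$ the same inequality holds with $M$ in place of $M_1$.*

The proof is given in Appendices A and B.

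## IV. Merging versus conversion

Our main result states that the conversion cost is itself a limit of merging costs.

**Theorem 1.** *For every bipartite state $\mu$ there are states $\tilde\rho_N\in\mathcal O$, depending only on $\mu$ and $N$, such that for every bipartite state $\nu$*
$$\lim_{N\to\infty}M(\tilde\rho_N|\nu)=\lim_{N\to\infty}M_1(\tilde\rho_N|\nu)=E(\nu\to\mu).\tag{4}$$

Since $E(\mu\to\mu)=0$, the cost of these states tends to zero when $\mu$ is available. They therefore saturate Proposition 1 in the limit, which proves the following.

**Theorem 2.** *For all bipartite states $\mu$ and $\nu$,*
$$E(\nu\to\mu)=\sup_{\rho\in\mathcal O}\big[M(\rho|\nu)-M(\rho|\mu)\big]=\sup_{\rho}\big[M_1(\rho|\nu)-M_1(\rho|\mu)\big],\tag{5}$$
*where the last supremum is over all tripartite states.*

In particular, $\nu$ is at least as good as $\mu$ for every state in $\mathcal O$ if and only if $E(\nu\to\mu)=0$. If $\nu$ is distillable, a vanishing singlet rate can be obtained from a vanishing fraction of its copies, so no additional singlets are needed in this condition. For pairs of distillable states it is then equivalent to convertibility with a correlated catalyst [14].

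Theorem 1 is proved in Appendices C to F. We construct a state $\rho_N$ which encodes a secret $s$ and is adapted to $N$ copies of $\mu$. The state $\tilde\rho_N$ contains $\rho_N$ with probability $1/N$. The construction has four parts.

1. The *probe* is a quantum input in the spirit of [8]. It tests whether Bob and Charlie can teleport $\mu^{\otimes N}$ onto reference systems and name the required correction $k$.
2. The *memory* holds passwords for each $k$ that passes the test. Bob and Charlie can choose which $k$ to read, but they learn little about the test itself. This is a form of one-time memory; see [19] for a different construction under LOCC restrictions.
3. The *locks* reveal $s$ when opened with these passwords. Opening them leaves evidence of $k$ in the classical transcript.
4. The *backup* stores $s$ in orthogonal data hiding states. It is expensive to read, but makes it cheap to repair rare errors.

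For the converse, Bob and Charlie prepare the source themselves, an idea also used in [5], and keep most of the reference systems. They run the given merging protocol, read $k$ off its transcript, and apply the correction. The average state of the references is then close to $\mu$.

## V. The value of bound entanglement

Let $E_C$ denote the usual LOCC entanglement cost. It was recently proved that every state $\omega$ of $g$ pairs satisfies
$$E_C(\omega)\geq g\,E_C(\bar\omega);\tag{6}$$
see [15], Corollary 4 of [16], and [17]. We use this bound only in the present section.

**Corollary 1.** *Every bipartite state $\mu$ satisfies*
$$\sup_\rho\big[M(\rho)-M(\rho|\mu)\big]=E_C(\mu),\tag{7}$$
*whether the supremum is over all tripartite states or only over $\mathcal O$.*

*Proof.* Preparing $\mu^{\otimes n}$ from singlets gives $M(\rho)\leq M(\rho|\mu)+E_C(\mu)$. Conversely, $E_C$ is an LOCC monotone and is continuous [18]. Hence Eq. (6) gives $E(\nu\to\mu)\geq E_C(\mu)$ for trivial $\nu$, and Theorem 2 applies. ∎

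A PPT entangled state thus saves nothing for pure sources [5], but saves nearly its entire cost for some fully separable sources. In the latter case no singlet can be distilled from the source and the auxiliary state together.

The effect can be arbitrarily large. For a PPT entangled $\mu$, Eqs. (D4) and (E1) below give $M(\rho_N|\mu^{\otimes N})\to0$ and $M(\rho_N)\to\infty$. Append one singlet between Bob and Charlie to $\rho_N$. For large $N$, the resulting state admits perfect asymptotic PPT quantum state merging in the sense of [5]. Merging it by LOCC requires at least $M(\rho_N)-1$ further singlets per copy.

## VI. Conclusions

We have shown that the merging costs of orthogonal separable ensembles determine the marginal conversion cost between any two finite-dimensional bipartite states. Any obstruction to such a conversion appears, with exactly its size, as a difference of singlet rates in tasks whose sources contain no entanglement.

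Some questions remain open. For the global error and sources outside $\mathcal O$ we have not proved the upper bound of Proposition 1, except when $\nu$ is trivial. Our states have very large dimension, and we do not claim that the suprema are attained. Our protocols also use two-way communication, so the results do not cover one-way merging.

## Appendix A: Measurements with a rare outcome

**Lemma 1.** *Let Bob and Charlie share $n$ copies of a state $\sigma$ in which Bob's part has $v$ qubits. Let $\Pi$ be a projector with $\mathrm{Tr}\,\Pi\sigma\leq\epsilon$, where $0<\epsilon\leq1/32$. They can perform the projective measurement $\{\Pi,1-\Pi\}$ on all copies at singlet rate $O(\epsilon^{1/8}(v+\log(1/\epsilon)))$. The total error in the outcomes and the post-measurement state vanishes as $n\to\infty$.*

*Proof.* We use distributed quantum search [24]. Let $e\in\{0,1\}^n$ be the string of eigenvalues of $\Pi$ on the copies. Charlie can query a group of $n'$ bits of $e$ coherently as follows. He teleports the index register to Bob, who swaps his part of the indexed copy into a message register and teleports both registers back. Charlie flips the answer bit controlled on $\Pi$, and they undo the transfer. This costs $O(v+\log n')$ singlets.

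A purified query algorithm maps a purification $\psi$ of $\sigma^{\otimes n}$ to $\sum_e\Pi_e\psi\otimes\phi_e$, where $\Pi_e$ projects onto the string $e$. If its output equals $e$ with probability tending to one, it implements the measurement with vanishing error. It thus suffices to find a classical string $e$ whose bits independently equal one with probability at most $\epsilon$.

A string of length $n'$ and weight at most $n''\geq1$ can be determined with certainty using $O(\sqrt{n'n''})$ queries [25]. Put $b=\lfloor(2\epsilon)^{-1/4}\rfloor\geq2$ and $n_j=b^{j(j+1)/2}$, and start with the estimate $\hat e=0$. At stage $j\geq1$, form groups of $n_j$ bits from $b^j$ groups of the previous stage. In each group, run this algorithm on $e\oplus\hat e$ with weight bound $n_{j-1}$, and update $\hat e$.

A group becomes correct if at most one of its subgroups was incorrect. The subgroups are independent, so the failure probabilities obey $\epsilon_j\leq b^{2j}\epsilon_{j-1}^2$. Induction gives
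$$\epsilon_j\leq b^{-2j-4}\,2^{-2^j}.$$
Stop at $j=\lceil\log\log n\rceil+1$. Then $\epsilon_j\leq n^{-2}$ and $n_j=o(n)$, and the fewer than $n_j$ leftover bits can be queried directly. The singlet rate is
$$\sum_{j\geq1}O\big(b^{-j/2}(v+j^2\log b)\big)=O\big(b^{-1/2}(v+\log b)\big).\qquad∎$$

## Appendix B: Proof of Proposition 1

We first show that $\mu'^{\otimes n}$ can be turned into $\mu^{\otimes n}$, with vanishing global error, at a singlet rate which tends to zero as $\mu'\to\mu$. For a related continuity result see [26].

Let $\Pi$ project onto the support of $\mu$. Measure $\{\Pi,1-\Pi\}$ on all copies using Lemma 1. Let $\lambda\leq1$ be the largest number with $\lambda\Pi\mu'\Pi\leq\mu$. Keep each copy with outcome $\Pi$ with probability $\lambda$. Replace every other copy, by teleportation, with the state proportional to $\mu-\lambda\Pi\mu'\Pi$. This gives independent copies of $\mu$. As $\mu'\to\mu$ we have $\lambda\to1$, so both the replaced fraction and the rate in Lemma 1 tend to zero.

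Now take $R>E(\nu\to\mu)$ and a conversion of $g$ pairs as in Eq. (2). After a random permutation, all its marginals equal one state $\mu'$ close to $\mu$. Run this conversion $n$ times, and collect the $j$th pair of every run into column $j$. Each column is in the state $\mu'^{\otimes n}$, although different columns may be correlated.

Turn each column into $\mu^{\otimes n}$ and use it to merge a separate batch $\rho^{\otimes n}$. The error in a batch depends only on the marginal state of its column. Letting $\mu'\to\mu$ proves Eq. (3). For $\rho\in\mathcal O$ and the global criterion, each batch is identified with probability tending to one. A union bound over the fixed number $g$ of batches proves the second claim. ∎

## Appendix C: Hiding, memories and locks

Let $\Gamma$ denote partial transposition on Charlie's side, and define
$$\|X\|_*=\inf\Big\{\sum_i\sqrt{\|X_i\|_1\|X_i^\Gamma\|_1}\;:\;X=\sum_iX_i\Big\}.$$
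This quantity obeys the triangle inequality and is submultiplicative under tensor products. It is at most one for separable states, and at most $D$ for any state of total dimension $D$.

Our inputs will depend on classical labels, which we record in a register inaccessible to the protocol. A complete transcript $w$ of an LOCC protocol has a product POVM element $F_w^B\otimes F_w^C$. Any event determined by the labels and the transcript is therefore described by an operator $F$ with $0\leq F\leq1$ and $0\leq F^\Gamma\leq1$. Such an operator satisfies $|\mathrm{Tr}\,FX|\leq\|X\|_*$.

**Lemma 2.** *Let $F$ be such an operator, let $\sigma$ be a state of dimension $D$, and put $\mathcal P(X)=\mathrm{Tr}[F(X^{\otimes n}\otimes\sigma)]$. Suppose that $Y\geq0$, $\pm Z\leq\gamma Y$ and $\|Z\|_*\leq\gamma^{-1/\theta}$, where $\gamma>1$ and $0<\theta<1$. Then*
$$|\mathcal P(Y+Z)|\leq\big[2^n\mathcal P(Y)\big]^{1-\theta}\big[D(\|Y\|_*+1)^n\big]^{\theta}.\tag{C1}$$

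*Proof.* Consider the polynomial $\lambda\mapsto\mathcal P(Y+\lambda Z)$. Any $n$-fold tensor product of factors $Y$ and $Z/\gamma$ lies between $-Y^{\otimes n}$ and $Y^{\otimes n}$. On the circle $|\lambda|=1/\gamma$ the polynomial is thus bounded by $2^n\mathcal P(Y)$. On $|\lambda|=\gamma^{(1-\theta)/\theta}$ it is bounded by $D(\|Y\|_*+1)^n$. Hadamard's three-circles theorem gives the claim. ∎

The next lemma provides the backup. Orthogonal separable hiding states are due to Mele and Lami [21], whose construction we follow. We prove the bound in the norm needed here.

**Lemma 3.** *For every $\ell$ there are orthogonal separable states $\tau_s$, $s\in\{0,1\}^\ell$, on $150\ell^2$ qutrit pairs, whose average $\bar\tau$ satisfies $\|\tau_s-\bar\tau\|_*\leq2^{-2\ell}$.*

*Proof.* Let $\chi_0$ be the uniform mixture of the vectors $v\otimes v/3$ with $v\in\{\pm1\}^3$. Let $\chi_1$ be the uniform mixture of the six vectors $\frac12(|i\rangle\pm|j\rangle)(|i\rangle\mp|j\rangle)$ with $i<j$. Both states are separable and invariant under $\Gamma$.

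Put $\Delta=(\chi_0-\chi_1)/2$ and $V=(\mathsf S-3\Phi)/12$, where $\mathsf S$ is the swap and $\Phi$ is the maximally entangled projector. Then $V^\Gamma=-V$. The eigenvalues are as follows.

| Subspace | Dimension | $\chi_0$ | $\chi_1$ | $V$ |
|---|---|---|---|---|
| range of $\Phi$ | 1 | $1/3$ | $0$ | $-1/6$ |
| its complement in the span of the $\vert ii\rangle$ | 2 | $0$ | $1/4$ | $1/12$ |
| off-diagonal symmetric | 3 | $2/9$ | $0$ | $1/12$ |
| antisymmetric | 3 | $0$ | $1/6$ | $-1/12$ |

Thus $\chi_0\perp\chi_1$, $\|\Delta+V\|_1=7/6$ and $\|\Delta-V\|_1=5/6$. Since $\Gamma$ exchanges $\Delta+V$ and $\Delta-V$, we get $\|\Delta\|_*\leq\sqrt{35}/6$.

With $m=150\ell$ and $\bar\chi=(\chi_0+\chi_1)/2$, define
$$\tau_s=\bigotimes_{i=1}^\ell\big(\bar\chi^{\otimes m}+(-1)^{s_i}\Delta^{\otimes m}\big).$$
Each factor is the uniform mixture of products of $\chi_0$ and $\chi_1$ with parity $s_i$. The states are therefore separable and orthogonal. Expanding the product gives $\|\tau_s-\bar\tau\|_*\leq2^\ell(35/36)^{m/2}\leq2^{-2\ell}$. ∎

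The memory builds on the idea of hiding data in Bell-state labels [20]. We write $[K]=\{1,\dots,K\}$.

**Lemma 4.** *Let $K\geq2$, let $p\geq3$ be odd, and let $\epsilon>0$. There is a bipartite system with commuting $\mathbb Z_p$-valued observables $f_1,\dots,f_K$ with the following properties.*

*(i) Each $f_k$ can be measured by LOCC. In the maximally mixed state the $f_k$ are independent and uniform.*

*(ii) For $c_1,\dots,c_K\in\mathbb Z_p$ and $S\subseteq[K]$, let $G_S$ be maximally mixed on the subspace where $f_k=c_k$ for all $k\in S$. Then each $G_{\{k\}}$ is separable, and*
$$Z_S=G_S-G_\emptyset-\sum_{k\in S}(G_{\{k\}}-G_\emptyset)\tag{C2}$$
*satisfies $\pm Z_S\leq p^KG_\emptyset$ and $\|Z_S\|_*\leq\epsilon$.*

*Proof.* A qubit pair has the commuting bits $\xi=(1-\sigma_z\otimes\sigma_z)/2$ and $\eta=(1-\sigma_x\otimes\sigma_x)/2$. For each $k<k'$ take $m$ qubit pairs, and let $\xi_{kk'}$ and $\eta_{kk'}$ be the sums of their bits. For each $k$ also give Bob a $p$-dimensional register with basis label $a_k$. Define
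$$f_k=a_k+\sum_{k'>k}\xi_{kk'}+\sum_{k'<k}\eta_{k'k}\pmod p.$$
These observables commute, and the $a_k$ make them independent and uniform. Each $f_k$ involves at most one of the two bits of any pair. It is thus a function of local measurement outcomes, which proves (i) and the separability of $G_{\{k\}}$.

With $\zeta=e^{2\pi i/p}$ we have
$$G_S=G_\emptyset\sum_{j\in\mathbb Z_p^S}\zeta^{\sum_kj_k(f_k-c_k)}.$$
The operator $Z_S$ is the sum of the terms with at least two nonzero $j_k$. This gives $\pm Z_S\leq p^KG_\emptyset$.

Each term is a tensor product over registers and qubit pairs. Up to a phase, the unitary on a pair belonging to $k<k'$ is $e^{-i\phi\sigma_z\otimes\sigma_z}e^{-i\phi'\sigma_x\otimes\sigma_x}$, with $\phi=\pi j_k/p$ and $\phi'=\pi j_{k'}/p$. Partial transposition reverses the sign of its $\sigma_y\otimes\sigma_y$ component. The resulting singular values are
$$\sqrt{1\pm\sin2\phi\,\sin2\phi'},$$
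each occurring twice. Their mean is at most one. Since $p$ is odd, it is at most some $\kappa_p<1$ when $j_k,j_{k'}\neq0$. Every term of $Z_S$ therefore has trace norm one, and trace norm at most $\kappa_p^m$ after partial transposition. Hence $\|Z_S\|_*\leq p^K\kappa_p^{m/2}\leq\epsilon$ for large $m$. ∎

The locks combine unknown bases, as in information locking [22], with a two-source extractor [23].

**Lemma 5.** *Fix $\ell,K,\beta$. For every sufficiently large integer $u$ there are a dimension $q$, orthonormal bases $\{|b,x\rangle\}_{x\in[q]}$ labelled by $b\in[\beta]$, and a function $h:[q]^2\to\{0,1\}^\ell$ with the following properties.*

*(i) If $|X_b|\leq u^2$ for all $b$, then $\sum_b\sum_{x\in X_b}|b,x\rangle\langle b,x|\leq2$.*

*(ii) If $P,P':[q]\to[0,1/u]$ each have sum at most one, then for every $c$*
$$\sum_{x,y:\,h(x,y)=c}P(x)P'(y)\leq(1+1/K)2^{-\ell}.$$

*Proof.* Choose a prime $q$ between $\beta^2u^4$ and $2\beta^2u^4$, and take $\beta$ of the $q+1$ mutually unbiased bases in this dimension [27]. In (i) there are at most $\beta u^2$ vectors, with pairwise overlaps at most $q^{-1/2}$. Their Gram matrix has norm at most two.

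In (ii), $P$ and $P'$ are dominated by mixtures of uniform distributions on sets of size $u$, so it suffices to treat those distributions. For a uniformly random $h$, Hoeffding's inequality [28] bounds the probability of any violation by $q^{2u}2^\ell\exp(-2u^24^{-\ell}/K^2)$. This is less than one for large $u$. ∎

## Appendix D: Separable states adapted to $\mu$

We may assume that $\mu$ acts on $\mathbb C^d\otimes\mathbb C^d$ with $d\geq2$. For large $N$ put
$$\delta=N^{-1/8},\quad t=\lceil\delta N\rceil,\quad L=\lceil N^{1/4}\rceil,\quad\ell=N^2,$$
$$K=d^{4N},\quad J=LK,\quad r=16NK,\quad\beta=NrK.$$
The *slots* $k\in[K]$ label the products $U_k$ of Weyl operators on $N$ qudit pairs.

Fix an informationally complete POVM on one qudit, and replace each element by its $d^2$ Weyl conjugates, weighted by $d^{-2}$. Let $Q=\{Q_o\}_{o\in\mathcal Z}$ be the product of two such POVMs. Conjugation by $U_k$ relabels the outcomes on each pair. For an outcome string $z$ we write $U_k^\dagger Q_zU_k=Q_{z^k}$.

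Alice receives a uniformly random secret $s\in\{0,1\}^\ell$. Bob and Charlie receive the following systems.

**Probe.** Each receives $N$ qudits, maximally entangled with reference qudits. The references form $N$ pairs. A uniformly random set $T$ of $t$ reference pairs is measured with $Q$, giving outcomes $z$. A slot $k$ is *accepted* if the relative frequency of every $o$ in $z^k$ on $T$ is within $\delta$ of $\mathrm{Tr}\,Q_o\mu$. Let $\mathcal G$ be the set of accepted slots.

**Locks.** For each slot $k$ and level $a\in[r]$ there is a lock from Lemma 5, with parameters $u_a,q_a,h_a$. Its data $b_{ka},x_{ka},y_{ka}$ are independent and uniform. Bob receives $|b_{ka},x_{ka}\rangle$ and Charlie receives $|b_{ka},y_{ka}\rangle$. The *mask* and the *content* of slot $k$ are
$$e_k=s\oplus\bigoplus_{a=1}^rh_a(x_{ka},y_{ka}),\qquad c_k=(b_{k1},\dots,b_{kr},e_k).$$

**Memory.** Choose an odd $p\geq e^LJ\beta^r2^\ell$, and identify the possible contents with distinct elements of $\mathbb Z_p$. In the notation of Lemma 4, Bob and Charlie receive $J$ copies of the separable state
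$$W=G_\emptyset+\frac1K\sum_{k\in\mathcal G}(G_{\{k\}}-G_\emptyset).\tag{D1}$$

**Backup.** They receive $\tau_s$ from Lemma 3.

The references and all classical data except $s$ are discarded. This defines $\rho_N$. Given the classical data, every part is separable, and the backups are orthogonal. Hence $\rho_N\in\mathcal O$.

It remains to fix the sizes of the memory and the locks. Put $\gamma=(1+2p^K)^J$, and choose $\epsilon\leq1$ in Lemma 4 so that
$$(3+2\epsilon)^J-3^J\leq\gamma^{-J}.\tag{D2}$$
Let $D_a$ be the joint dimension of the probe, the memory, the backup and all locks of levels above $a$. Choose $u_r,u_{r-1},\dots,u_1$, in this order, large enough for Lemma 5 and for
$$2^{(\ell+1)K}D_a\,(2/u_a)^{\delta/16}\leq2^{-\ell}.\tag{D3}$$

We now show that
$$\lim_{N\to\infty}M(\rho_N|\mu^{\otimes N})=0.\tag{D4}$$
Bob and Charlie perform local Bell measurements on their probes and their parts of $\mu^{\otimes N}$, and exchange the outcomes. These measurements commute with the measurement of the references. If performed first, they leave the references in the state $U_k\mu^{\otimes N}U_k^\dagger$ with a known $k$. By Hoeffding's inequality, $k$ is accepted except with probability at most $2|\mathcal Z|e^{-2t\delta^2}$.

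They next measure $f_k$ on all $J$ memory systems. If $k$ is accepted, each system gives $c_k$ with probability $1/K$ and a uniformly random value otherwise. Thus $c_k$ is observed, and is the only possible content observed, except with probability at most
$$(1-1/K)^J+J\beta^r2^\ell/p\leq2e^{-L}.$$
Knowing $c_k$, they measure the locks of slot $k$ in the correct bases and compute $s$. For large $N$, Charlie's guess is wrong with probability at most $3e^{-L}$, independently for each copy.

The backups are still intact. Apply Lemma 1 to the projector which tests whether a backup disagrees with Charlie's guess, and teleport the backups for which it does. All secrets are then identified with probability tending to one, at singlet rate $O(N^4e^{-L/8})$. This proves Eq. (D4).

## Appendix E: From merging to conversion

We prove that every bipartite state $\nu$ satisfies
$$\liminf_{N\to\infty}\frac1NM_1(\rho_N|\nu^{\otimes N})\geq E(\nu\to\mu).\tag{E1}$$
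Fix $R$ above the left-hand side, and take a large $N$ with $M_1(\rho_N|\nu^{\otimes N})<RN$. There are then protocols for $n$ copies which use $\nu^{\otimes Nn}$ and at most $RNn$ singlets, and whose expected fraction of wrong guesses vanishes. With probability tending to one, at most $\delta n/2$ guesses are wrong. The auxiliary states and singlets have total dimension $D\leq2^{cNn}$, where $c$ depends only on $\nu$ and $R$. Limits below refer to $n\to\infty$ at fixed $N$.

### The conversion protocol

Bob and Charlie prepare $n$ copies of the source by LOCC, following Appendix D, and keep their reference qudits. They run the merging protocol, giving it no access to the references or to the classical data. Its transcript $w$ includes Charlie's guesses.

They then assign slots to the copies in rounds $a=1,\dots,r$, using only $w$ and the lock data. Let $I$ be the set of copies still unassigned at the start of round $a$. Order the locks of levels at most $a$, by a fixed rule, so that the level-$a$ locks of the copies in $I$ come last. Call this final list $\mathcal J$.

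For $j\in\mathcal J$, take the partial expectation of $F_w^B$ in Bob's vectors of all locks preceding $j$. Trace out all remaining registers except lock $j$, and normalize. This gives a state $\alpha_j$, which we take to be maximally mixed if the operator vanishes. The lock is *marked* if
$$\langle b_j,x_j|\alpha_j|b_j,x_j\rangle>u_a^{-2},\tag{E2}$$
or if the corresponding inequality holds for Charlie. Each copy $i\in I$ with a marked lock is assigned the slot $k_i$ of its first marked lock.

Finally, they apply $U_{k_i}^\dagger$ to the references of every assigned copy, and output all $Nn$ reference pairs.

For the analysis, suppose that the untested references are measured with $Q$ at the end. This is equivalent to measuring them at the beginning and relabeling the outcomes by $k_i$. We may therefore give each copy the labels $s_i$, $T_i$, a full outcome string $z_i\in\mathcal Z^N$, and its lock data. Let $P$ be the joint distribution of the labels and $w$.

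### Step 1: Almost every copy is assigned a slot

Let $P_0$ be the distribution obtained by replacing every backup with $\bar\tau$, and the auxiliary states and singlets with the maximally mixed state. Apply Lemma 2 with $Y$ the labelled source containing $\bar\tau$, with $Y+Z$ the true labelled source, and with constants $2^\ell$ and $\theta=1/2$. The hypotheses follow from $\tau_s\leq2^\ell\bar\tau$ and Lemma 3. Any state of dimension $D$ is at most $D$ times the maximally mixed state. Thus every event $\mathcal E$ determined by the labels and $w$ satisfies
$$P(\mathcal E)\leq2^nD\sqrt{P_0(\mathcal E)}.\tag{E3}$$

Fix a level $a$ and a set $I$ with $|I|\geq\delta n$. Let $\mathcal E_{a,I}$ be the event that at least half of the guesses in $I$ are correct, while round $a$, run with this set $I$, marks fewer than $|I|/16$ locks. We bound its probability under $P_0$.

Decompose the memories and the states $\bar\tau$ into product states, and include the choice of components in the probability space. Write $x$ and $y$ for the strings of values $x_j$ and $y_j$ with $j\in\mathcal J$. Let $\Omega$ consist of these components, the masks of accepted slots, and all labels other than $x$, $y$ and $s_I=(s_i)_{i\in I}$. In particular,$\ \Omega$ contains all the bases.

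Let $P_1$ differ from $P_0$ only in that the masks of the copies in $I$ are drawn independently and uniformly. Then
$$P_0=P_1\prod_{j\in\mathcal J}\lambda_j.\tag{E4}$$
Here $\lambda_j=1$ if the slot of $j$ is not accepted. Otherwise, $\lambda_j$ is $2^\ell$ times the indicator that $h_a(x_j,y_j)$ takes the value prescribed by $\Omega$ and $s_I$.

Under $P_1$, the variables $\Omega,x,y,s_I$ are independent. Given them, the input is a product state. Bob's factor depends only on $(\Omega,x)$ and Charlie's only on $(\Omega,y)$. Since the POVM element of $w$ is also a product, $x$, $y$ and $s_I$ remain independent given $(\Omega,w)$, and $s_I$ remains uniform.

Call $j$ *exposed* if $P_1(x_j|\Omega,w,x_{<j})>1/u_a$, or if the same holds for $y_j$. Let $v_j$ be the indicator of this event. By Lemma 5(ii),
$$\mathbb E_1\big[\lambda_j2^{-2\ell v_j}\,\big|\,\Omega,w,s_I,x_{<j},y_{<j}\big]\leq1+\frac1K+2^{-\ell}\leq1+\frac2K.$$
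The product over the $K|I|$ locks thus has expectation at most $e^{2|I|}$, conditional on $(\Omega,w,s_I)$. Under $P_1$, at least half of the guesses in $I$ are correct with probability at most $2^{|I|-\ell|I|/2}$. Equation (E4) now gives
$$P_0\Big[\text{at least half correct},\ \sum_jv_j\leq\frac{|I|}8\Big]\leq2^{\ell|I|/4}\,e^{2|I|}\,2^{|I|-\ell|I|/2}\leq2^{4n-\delta\ell n/4}.\tag{E5}$$

Next we count the locks which are exposed but unmarked. Let $P_2$ have the same distribution of $\Omega,x,y,s_I$ as $P_1$, but generate $w$ with all registers maximally mixed except the locks of levels at most $a$. Then
$$P_0\leq2^{\ell Kn}P_1\leq(2^{\ell K}D_a)^nP_2.$$
Under $P_2$, the distribution of $x_j$ given $(\Omega,w,x_{<j},y_{<j})$ is exactly the left-hand side of Eq. (E2).

Fewer than $u_a$ values of $x_j$ expose the lock; we take none to do so if the conditioning event has $P_1$-probability zero. Each value which does not mark the lock has conditional probability at most $u_a^{-2}$. The same holds for $y_j$. So each lock is exposed but unmarked with conditional $P_2$-probability at most $2/u_a$. A union bound over sets of locks, followed by Eq. (D3), gives
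$$P_0\big[\text{at least }\delta n/16\text{ locks are exposed but unmarked}\big]\leq2^{-\ell n}.\tag{E6}$$

The event $\mathcal E_{a,I}$ implies one of the events in Eqs. (E5) and (E6). By Eq. (E3), the probability that $\mathcal E_{a,I}$ occurs for some $a$ and some $I$ is at most
$$r\,2^{2n+cNn}\big(2^{4n-\delta\ell n/4}+2^{-\ell n}\big)^{1/2}.$$
For large $N$ this tends to zero, since $\delta\ell=N^{15/8}$.

Suppose that none of these events occurs and that at most $\delta n/2$ guesses are wrong. Each round starting with at least $\delta n$ unassigned copies then assigns at least $\delta n/(16K)$ of them. This cannot happen in all $r=16NK$ rounds. Hence, with probability tending to one, fewer than $\delta n$ copies remain unassigned.

### Step 2: Assigned slots are usually accepted

Consider a lock $j$ of level $a$. Fix all labels except its own data, and suppose that its slot is not accepted. By Eq. (D1), its data enter no other part of the input. After averaging over $y_j$, Charlie's register of this lock is maximally mixed for every $b_j$. The protocol therefore induces a POVM $\{H_w\}$ on Bob's register, with
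$$P(w,\,b_j=b,\,x_j=x)=\frac{\langle b,x|H_w|b,x\rangle}{\beta q_a}.$$

Whether the lock belongs to $\mathcal J$, and the state $\alpha_j$, depend only on $w$ and the fixed labels. For each $w$ and $b$, fewer than $u_a^2$ values of $x$ satisfy Eq. (E2). By Lemma 5(i), Bob's condition marks the lock with probability at most
$$\frac2{\beta q_a}\sum_w\mathrm{Tr}\,H_w=\frac2\beta.$$
The same holds for Charlie. Summing over the $rK$ locks of a copy, the probability that it is assigned a slot which is not accepted is at most $4rK/\beta=4/N$.

### Step 3: The tested positions are representative

Call an assigned copy *atypical* if, for some $o$, the relative frequencies of $o$ in $z_i^{k_i}$ on $T_i$ and on all $N$ positions differ by more than $\delta$. Let $\mathcal E$ be the event that at least $\delta n$ copies are atypical.

Given the full string $z$, the input depends on $T$ only through the memory. Subtracting Eq. (C2) for $S=\mathcal G^c$ from the same equation for $S=[K]$, and using $G_{\mathcal G^c}\geq0$, we obtain
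$$W\leq W_0+Z_0,\qquad W_0=G_\emptyset+\frac{G_{[K]}}K,\qquad Z_0=\frac{Z_{\mathcal G^c}-Z_{[K]}}K.$$
The operator $W_0$ is positive, has trace $1+1/K$, and does not depend on $T$. Lemma 4 gives
$$\|W_0\|_*\leq3,\qquad\|Z_0\|_*\leq2\epsilon,\qquad\pm Z_0\leq2p^KW_0.$$

Let $Y$ and $Y+Z$ be the labelled source with $W^{\otimes J}$ replaced by $W_0^{\otimes J}$ and $(W_0+Z_0)^{\otimes J}$, respectively. The true labelled source is at most $Y+Z$. Moreover, $\|Y\|_*\leq3^J$ and $\pm Z\leq\gamma Y$, and Eq. (D2) gives $\|Z\|_*\leq\gamma^{-J}$. Lemma 2, applied to $\mathcal E$ with $\theta=1/J$, yields
$$P(\mathcal E)\leq\big[2^n\mathcal P(Y)\big]^{1-1/J}D^{1/J}4^n.\tag{E7}$$

We have $\mathrm{Tr}\,Y\leq e^L$. For the normalized input $Y/\mathrm{Tr}\,Y$, the sets $T_i$ are independent and uniform given $w$ and all other labels, and these determine the assigned slots. Hoeffding's inequality for sampling without replacement [28] then shows that the copies are atypical independently, each with probability at most $2|\mathcal Z|e^{-2t\delta^2}$. Therefore
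$$\mathcal P(Y)\leq e^{Ln}\,2^n\big(2|\mathcal Z|e^{-2t\delta^2}\big)^{\delta n}.$$
Here $t\delta^3\geq\sqrt N$ and $L=\lceil N^{1/4}\rceil$, and $D^{1/J}\leq2^n$ for large $N$. Equation (E7) thus gives $P(\mathcal E)\to0$.

### The output state

If a copy is assigned an accepted slot and is not atypical, the frequency of every $o$ in $z_i^{k_i}$ is within $2\delta$ of $\mathrm{Tr}\,Q_o\mu$. By Steps 1 to 3, the expected fraction of all other copies is at most $2\delta+4/N+o(1)$. The references measured during the preparation form a fraction $t/N$ of the output. The average output marginal $\bar\omega$ therefore satisfies
$$|\mathrm{Tr}\,Q_o(\bar\omega-\mu)|\leq4\delta+\frac{4+t}N+o(1)\leq6\delta$$
for every $o$, once $N$ and $n$ are large.

Since $Q$ is informationally complete and independent of $N$, we get $\|\bar\omega-\mu\|_1=O(N^{-1/8})$. The protocol has used $Nn$ copies of $\nu$ and at most $RNn$ singlets. As $N$ can be taken arbitrarily large, $R$ is achievable. This proves Eq. (E1).

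## Appendix F: Proof of Theorem 1

Running $N$ symmetrized conversions side by side shows that $E(\nu^{\otimes N}\to\mu^{\otimes N})\leq NE(\nu\to\mu)$. Proposition 1 and Eq. (D4) then give
$$M(\rho_N|\nu^{\otimes N})\leq NE(\nu\to\mu)+o(1).$$
Together with Eq. (E1) and $M_1\leq M$, this shows that both $M(\rho_N|\nu^{\otimes N})/N$ and $M_1(\rho_N|\nu^{\otimes N})/N$ converge to $E(\nu\to\mu)$.

Give each party an additional orthogonal flag state $|{\perp}\rangle$, and define
$$\tilde\rho_N=\frac1N\rho_N+\Big(1-\frac1N\Big)|{\perp\perp\perp}\rangle\langle{\perp\perp\perp}|\in\mathcal O.$$
Among $Nn$ copies of $\tilde\rho_N$, the number containing $\rho_N$ is $n+o(n)$ with probability tending to one, and their positions can be read locally. Conversely, $n$ copies of $\rho_N$ can be placed at random positions among flag states. In both directions, surplus copies are teleported with $o(n)$ singlets, and missing copies are prepared by LOCC. Hence
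$$M(\tilde\rho_N|\nu)=\frac1NM(\rho_N|\nu^{\otimes N}),$$
and likewise for $M_1$. This proves Eq. (4). ∎
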